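\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[boxed,linesnumbered,noend,noline]{algorithm2e}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ex}{\mathbb E}
\newcommand{\asym}{\alpha^*_{\mathrm{SYM}}}
\newcommand{\ana}{\alpha^*_{\mathrm{NA}}}
\newcommand{\anasym}{\alpha^*_{\mathrm{NA,SYM}}}
\newcommand{\PIV}{\mathbf{PIVOT}}
\newcommand{\TWIN}{\mathbf{TWIN}}
\newcommand{\WILD}{\mathbf{WILD}}
\newcommand{\AS}{\mathbf{AS}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A Logarithmic Law for Symmetric Achlioptas Rules in Random $2$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
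In the Achlioptas process for random $2$-SAT, an online rule keeps one of $\ell$ random clauses at each step. Following Chatterjee, call a rule assignment symmetric if negating all literals of the current candidates never changes which candidate it keeps. We determine how long such a rule can keep the formula satisfiable, for fixed $\ell\ge2$ as the number of variables grows. The optimal clause density is $\log_2\ell+O(1)$. It is attained, up to the additive constant, by a rule that simulates Quicksort, and the upper bound holds for all symmetric online rules. Memory is essential. A symmetric rule that sees only the current candidates cannot pass the classical threshold $1$ for any $\ell$, whereas an adaptive one passes it with two choices. Without symmetry, the best non-adaptive rule reaches density $(1+o(1))2^\ell/\sqrt{2\pi\ell}$ as $\ell\to\infty$.

\hfill MSC: 05C80, 60C05, 68W27
\end{abstract}

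\maketitle

\section{Introduction and results}

\subsection{Background and motivation}
A little choice can move the phase transition of a random structure. Achlioptas asked whether choosing online between two random edges can postpone the giant component of the random graph, and Bohman and Frieze \cite{BF} showed that it can. The closest counterpart of this transition in satisfiability occurs in random $2$-SAT. A formula with $n$ variables and $\alpha n$ uniformly random clauses is satisfiable with high probability (w.h.p.) if $\alpha<1$, and unsatisfiable w.h.p.\ if $\alpha>1$ \cite{CR,Goe}.

Choice delays this transition too, most simply by favouring positive literals \cite{DDHM,Per}. Such rules steer the formula towards one fixed assignment. Chatterjee \cite{Cha} introduced the MIDDLE-HEAVY rule for $k$-SAT, which does not distinguish a clause from the clause with all signs reversed. For every $k\ge4$, it still keeps the formula satisfiable up to a density exponential in the number $\ell$ of choices. For $k=2$, however, \cite{Cha} falls back on a biased rule. This raises the question studied here.
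\begin{center}
\emph{Can a symmetric rule delay random $2$-SAT at all, and if so, how far?}
\end{center}

There is a reason for doubt. Reversing both signs turns the implication $a\to b$ into $b\to a$. Hence a symmetric rule only decides which two literals to compare, and a fair coin decides the direction of the implication. We show that the best use of these comparisons is to sort. With $\ell$ choices the variables can be sorted to a resolution of order $1/\ell$, and this absorbs $n\log_2\ell+O(n)$ clauses.

\subsection{Achlioptas processes for random $2$-SAT}
A clause is a disjunction of two literals on distinct variables from $x_1,\dots,x_n$. There are $N=2n(n-1)$ clauses. The \emph{complement} of $C=a\vee b$ is $\bar C=\neg a\vee\neg b$.

Fix $\ell\ge2$. At each step, $\ell$ independent uniform clauses are offered and a rule adds one of them to the formula. We write $F_m$ for the formula after $m$ steps. The rule may depend on $n$, on a private random seed, and on all past and current candidates. Its running time is unrestricted.

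\begin{definition}[Classes of rules]
A rule is \emph{(assignment) symmetric} if, for every seed and every past, the selected index is unchanged when all current candidates are replaced by their complements. A rule is \emph{non-adaptive} if it applies the same function of the current candidates and of fresh randomness at every step. This function may use the names of the variables.
\end{definition}

Let $\asym(\ell)$ be the supremum of the $\alpha$ for which some symmetric rule makes $F_{\floor{\alpha n}}$ satisfiable w.h.p. Define $\ana(\ell)$ in the same way for non-adaptive rules, and $\anasym(\ell)$ for rules with both properties. Throughout, $n\to\infty$ with $\ell$ fixed, and $\log$ is the natural logarithm.

\subsection{Main results}
Our rule behaves as if each variable had a hidden key in $(0,1)$. When it can, it reads a selected clause $\neg x_u\vee x_v$ as the information that $u$ has the smaller key.

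Let $K$ be a large absolute constant and suppose $\ell\ge2K$. Put
\begin{equation}\label{eq:par}
L=\floor{\log_2(\ell/K)},\qquad y_i=\ell2^{-i},\qquad \varepsilon_i=y_i^{-1/4}\qquad(0\le i\le L).
\end{equation}
A \emph{block of depth $i$}, for $0\le i\le L$, is an open interval $(r2^{-i},(r+1)2^{-i})$ with $r\in\{0,\dots,2^i-1\}$. The probability measure $\nu$ spreads mass $\varepsilon_i$ evenly over the midpoints of the blocks of depth $i$, for each $i<L$, and spreads its remaining mass uniformly over $(0,1)$.

\begin{definition}[QUICKSORT rule]\label{def:qs}
For each variable $v$ the rule stores a set $I_v$ of possible keys, initially $(0,1)$. To \emph{reveal} a fact about the key means to sample that fact from $\nu(\,\cdot\mid I_v)$ and shrink $I_v$ accordingly. The variable is \emph{exposed} if $I_v$ is a point, and \emph{hidden} otherwise.

The rule runs in rounds $i=0,\dots,L-1$. In round $i$, a \emph{pivot} is a variable whose key is the midpoint of a block of depth $i$. A variable $v$ is \emph{waiting} if $I_v$ is a block of depth $i$ with its midpoint removed. A clause is \emph{mixed} if it has one positive and one negative literal. Candidates are of four types:
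\begin{align*}
\PIV:&\quad\text{mixed, on a waiting variable and a pivot of the same block;}\\
\TWIN:&\quad\text{mixed, on two hidden variables $u,v$ with $I_u=I_v$;}\\
\WILD:&\quad\text{any other mixed clause;}\\
\AS:&\quad\text{both signs the same.}
\end{align*}
The priority order is $\PIV\succ\TWIN\succ\WILD\succ\AS$. Among $\WILD$ candidates, the rule maximizes the depth of the deepest block containing $I_u\cup I_v$. Remaining ties go to the lowest index. The sets $I_v$ are updated as in Algorithm~\ref{alg:qs}.
\end{definition}

\begin{algorithm}[ht]
\For{$i=0,\dots,L-1$}{
 for each hidden variable, reveal the block of depth $i$ containing its key, and whether the key is the midpoint\;
 \For{$\floor{(1-30\varepsilon_i)n}$ steps}{
  select the candidate $C$ of highest priority\;
  \If{$C=\neg x_u\vee x_v$ has type $\PIV$}{
   if $u$ is the waiting variable, shrink $I_u$ to its lower half; otherwise shrink $I_v$ to its upper half\;}
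  \ElseIf{$C=\neg x_u\vee x_v$ has type $\TWIN$}{
   draw two independent samples from $\nu(\,\cdot\mid I_u)$\;
   expose $u$ with the smaller sample as its key, and $v$ with the larger\;}
 }
}
\caption{The \textbf{QUICKSORT} rule.}\label{alg:qs}
\end{algorithm}

Complementing a candidate does not change its priority, so the rule is symmetric.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for every $\ell\ge2$,
\[
\log_2\ell-c_0\ \le\ \asym(\ell)\ \le\ \log_2\ell+9 .
\]
More precisely, under every symmetric rule the formula is unsatisfiable w.h.p.\ after $\floor{(\log_2\ell+9)n}$ steps. For $\ell\ge2K$, under QUICKSORT it is satisfiable w.h.p.\ after $(L-1)n$ steps.
\end{theorem}

Our constant $c_0$ is large, so the lower bound says nothing for small $\ell$. A separate argument shows that two choices already help.

\begin{theorem}\label{thm:two}
For every $\ell\ge2$ we have $\asym(\ell)>1$.
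\end{theorem}

\subsection{Non-adaptive rules}
MIDDLE-HEAVY is non-adaptive, while QUICKSORT relies on its memory. In $2$-SAT this cannot be avoided. We also determine what a non-adaptive rule can achieve once symmetry is dropped.

\begin{theorem}\label{thm:na}
For every $\ell\ge2$,
\[
\anasym(\ell)=1\qquad\text{and}\qquad \ana(\ell)\le\frac{\Gamma(\ell)}{\Gamma\big(\frac{\ell+1}2\big)^2}.
\]
The second bound is asymptotically sharp: $\ana(\ell)\sim2^\ell/\sqrt{2\pi\ell}$ as $\ell\to\infty$.
\end{theorem}

\subsection{Comparison with prior works}
Sinclair and Vilenchik \cite{SV} were the first to delay random $2$-SAT, reaching density $1.0002$ with two choices. They also identified the offline two-choice threshold of $k$-SAT with the threshold of random $2k$-SAT. With $\ell$ choices, the same comparison bounds every $2$-SAT rule by $4^\ell\log2$.

Perkins \cite{Per} reached $1.055$ with a biased rule, and asked whether a rule that is symmetric with respect to assignments can shift the $k$-SAT threshold. The rule behind Theorem~\ref{thm:two} is modelled on that of Bohman and Frieze \cite{BF}. It never looks at a sign, so it favours no assignment.

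Dani, D\'iaz, Hayes and Moore \cite{DDHM} analysed the rule that maximizes the number of positive literals. For $2$-SAT it reaches $1.203$ when $\ell=2$, and $(1+o(1))(4/3)^\ell$ for large $\ell$. By Theorem~\ref{thm:na}, no non-adaptive two-choice rule exceeds $4/\pi\approx1.273$.

Our notion of symmetry is the invariance property stated by Chatterjee \cite{Cha}, applied at each step of a possibly adaptive rule. That paper proves lower bounds for $k\ge4$ and asks for upper bounds for its own two rules. We know of no earlier work on the optimal symmetric rule for $2$-SAT. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Rules for $2$-SAT & Lower bound in \cite{CR,DDHM,Goe} & Offline bound & This paper\\\hline
symmetric, non-adaptive & $1$ & $4^\ell\log2$ & $1$\\\hline
symmetric & $1$ & $4^\ell\log2$ & $\log_2\ell+O(1)$\\\hline
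non-adaptive & $(1+o(1))(4/3)^\ell$ & $4^\ell\log2$ & $(1+o(1))2^\ell/\sqrt{2\pi\ell}$\\\hline
\end{tabular}
\medskip
\caption{The optimal clause density with $\ell$ choices.}\label{tab}
\end{table}

Several tools are borrowed. The satisfiability certificate is the bicycle count of Chv\'atal and Reed \cite{CR}. Spectral criteria for random $2$-SAT were proved by Mossel and Sen \cite{MS} for two types of literals, and by Hladk\'y and Savick\'y \cite{HS} for a fixed kernel. Our clause laws vary arbitrarily with $n$, so we prove the versions we need. The observation that a rule is helpless when all candidates fall in one large set is used as in Riordan and Warnke \cite{RW}. The partitioning scheme is Hoare's \cite{Hoa}, and Lemma~\ref{lem:ties} is a form of the heavy-edge argument for trees \cite{ST}.

\subsection{Organization}
Section~\ref{sec:frame} sets out the certificates for satisfiability and unsatisfiability. Section~\ref{sec:prop} proves Proposition~\ref{prop:unsat}, and Section~\ref{sec:lem} proves Lemmas~\ref{lem:levels} and~\ref{lem:ties}. The three theorems are deduced in Section~\ref{sec:main}. Section~\ref{sec:open} lists open problems.

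\section{Semi-random model -- Certificate Framework}\label{sec:frame}

\begin{definition}[Implication digraph \cite{APT}]
The vertices of the implication digraph are the $2n$ literals. Each clause $a\vee b$ gives the arcs $\neg a\to b$ and $\neg b\to a$. A literal \emph{reaches} itself and every literal to which it has a directed path. A path is \emph{simple} if its variables are distinct.
\end{definition}

If a literal is true in a solution, then so is everything it reaches. Given nonnegative weights $p(C)$ on the clauses, their \emph{mean matrix} is $P(a,b)=p(\neg a\vee b)$, with $P(a,b)=0$ when $a$ and $b$ share a variable.

\begin{lemma}[Bicycles, after \cite{CR}]\label{lem:bicycle}
Every unsatisfiable formula contains a simple path on some $r\ge2$ variables, together with two further distinct clauses on these variables.
\end{lemma}

\begin{proof}
Pass to a minimal unsatisfiable subformula. It is connected, and each of its variables occurs with both signs. Take a longest simple path $w_1\to\dots\to w_r$. Some clause contains $\neg w_r$ and some clause contains $w_1$. Neither is a clause of the path, and by maximality both use only variables of the path. If they differ, we are done.

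Otherwise they close the path into a directed cycle. The cycle alone is satisfiable, so another clause meets it. After rotating the cycle, and replacing it by its mirror image on the negated literals if necessary, this clause contains $\neg w_r$. By maximality it also uses only variables of the path.
\end{proof}

\begin{proposition}\label{prop:sat}
Fix $\Lambda\ge1$ and $0<\rho<1$. Let $F$ be a random formula, and let $p(C)\le\Lambda/n$ be weights with mean matrix $P$. Assume that
\begin{enumerate}
\item[(a)] any $r\le\log^2n+2$ distinct clauses $C_1,\dots,C_r$ all occur in $F$ with probability at most $2\prod_ip(C_i)$;
\item[(b)] $Ph\le\rho h$ for some vector $h$ with entries in $[1,\Lambda]$.
\end{enumerate}
Then $F$ is satisfiable with probability $1-O_{\Lambda,\rho}(1/n)$.
\end{proposition}

\begin{proof}
By (b), the entries of $P^{r-1}$ sum to at most $2n\Lambda\rho^{r-1}$. Let $r_0=\lceil\log^2n\rceil$. A simple path on $r_0$ variables exists with probability at most $4n\Lambda\rho^{r_0-1}=O(1/n)$. There are at most $2r^2$ clauses on $r$ given variables. Hence the expected number of configurations as in Lemma~\ref{lem:bicycle} with $r<r_0$ is at most
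\[
\sum_{r\ge2}4n\Lambda\rho^{r-1}\big(2r^2\Lambda/n\big)^2=O(1/n).\qedhere
\]
\end{proof}

Condition (a) does not need independence. Suppose that step $t$ adds at most one clause, and that given any past it adds $C$ with probability at most a deterministic number $p_t(C)$. Summing over the distinct times at which $C_1,\dots,C_r$ could be added shows that (a) holds whenever
\begin{equation}\label{eq:dom}
p(C)\ge\sum_tp_t(C).
\end{equation}

We turn to unsatisfiability. Under a non-adaptive rule the selected clauses are independent with a common law $\mu=\mu_n$. We measure the symmetry of this law by the Bhattacharyya coefficient
\[
B(\mu)=\sum_C\sqrt{\mu(C)\mu(\bar C)} .
\]

\begin{proposition}\label{prop:unsat}
Suppose that a non-adaptive rule satisfies $B(\mu_n)\ge B_0>0$ for all large $n$. If $\alpha>1/B_0$, then $F_{\floor{\alpha n}}$ is unsatisfiable w.h.p.
\end{proposition}

Adaptive rules call for a different certificate. We attach to each solution a labelling that has a short description and yet determines the direction of most implications.

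\begin{definition}[Levels and ties]\label{def:level}
Let $\sigma$ be a solution of $F_m$, let $U$ be its set of $n$ true literals, and let $M$ be a positive integer. For $b\in U$, let $\mathrm{In}(b)$ be the set of literals of $U$ that reach $b$ in $F_m$. The \emph{level} of $b$, and of its variable, is
\[
\lambda_\sigma(b)=\min\big\{M,\floor{\log_2|\mathrm{In}(b)|}\big\}.
\]
For any assignment $\sigma$ and any labelling $\lambda$ of the variables by nonnegative integers, a clause is \emph{tied} if it has exactly one true literal and its two variables have the same label.
\end{definition}

The next two lemmas hold for every rule, symmetric or not. In both, $m=\floor{\alpha n}$ and $M=4\ell(J+1)$, where $\alpha>0$ and the integer $J\ge1$ are fixed. Levels are always computed in $F_m$.

\begin{lemma}\label{lem:levels}
W.h.p.\ every solution $\sigma$ of $F_{m+n}$ satisfies $\sum_v\lambda_\sigma(v)\le16\ell n$ and has at most $2^{1-J}n$ variables of level $M$.
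\end{lemma}

\begin{lemma}\label{lem:ties}
If $J$ is large enough in terms of $\alpha$ and $\ell$, then w.h.p.\ the following holds for every solution $\sigma$ of $F_{m+n}$. At most $1.3n$ of the first $m$ steps select a clause that is tied for $(\sigma,\lambda_\sigma)$.
\end{lemma}

\section{Proof of Proposition~\ref{prop:unsat}}\label{sec:prop}
Choose $\alpha'\in(1/B_0,\alpha)$ and write $\alpha'B_0=1+4\gamma$. Let $F'$ be the formula after an independent $\mathrm{Po}(\alpha'n)$ number of steps. W.h.p.\ linearly many steps remain. Each clause $C$ occurs in $F'$ independently, with probability $p(C)=1-e^{-\alpha'n\mu(C)}$. Since $\mu(C)\le\ell/N$, we have $p(C)=(1-O(1/n))\alpha'n\mu(C)\le\Lambda/n$ for a constant $\Lambda\ge1$. Let $P$ be the mean matrix.

\smallskip\noindent\emph{The spectral radius.}
The arcs $a\to b$ and $b\to a$ come from complementary clauses. For every positive vector $h$, the AM--GM inequality gives (compare \cite{Sch})
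\[
\max_a\frac{(Ph)(a)}{h(a)}\ge\frac1{2n}\sum_{a,b}P(a,b)\frac{h(b)}{h(a)}\ge\frac1{2n}\sum_{a,b}\sqrt{P(a,b)P(b,a)}\ge1+3\gamma
\]
for large $n$. If $r$ exceeds the spectral radius of $P$, then $h=\sum_{t\ge0}(P/r)^t\mathbf 1$ satisfies $Ph\le rh$. So the spectral radius is at least $1+3\gamma$. By the Perron--Frobenius theorem there is a vector $f\ge0$ with $\max f=1$ and $Pf\ge(1+3\gamma)f$.

\smallskip\noindent\emph{Truncation.}
Fix $\theta\in(0,1/2)$ with $4\Lambda\theta\le\gamma$. For some $0\le i<\lceil1/\theta\rceil$, at most $2\theta n$ literals have their value of $f$ in $[\theta^{i+1},\theta^i)$. Put $\eta=\theta^i$ and $A=\{a:f(a)\ge\eta\}$. Then $\eta\ge\eta_0:=\theta^{\lceil1/\theta\rceil}$ and $\sum_{b\notin A}f(b)\le4\theta\eta n$. Let $\delta=\gamma\eta_0/(2\Lambda)$. For every $a\in A$ and every set $D$ of at most $2\delta n$ literals,
\begin{equation}\label{eq:super}
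\sum_{b\in A\setminus D}P(a,b)f(b)\ge(1+3\gamma)f(a)-4\Lambda\theta\eta-2\Lambda\delta\ge(1+\gamma)f(a).
\end{equation}
Taking $a$ with $f(a)=1$ shows that $|A|\ge n/\Lambda$.

\smallskip\noindent\emph{Exploration.}
Start with a set $T\subseteq A$ of $\kappa$ discovered literals, where $\kappa$ is a constant. While fewer than $\delta n$ literals are discovered and one of them, say $a$, is unprocessed, process it as follows. Test each clause $\neg a\vee b$ such that $b\in A$ and neither $b$ nor $\neg b$ is discovered. Then discover those $b$ whose clause is present. No clause is tested twice.

Let $Y$ be the total $f$-weight of the discovered, unprocessed literals. Fix $s>0$ with $(1-e^{-s})(1+\gamma)\ge s$. Since $1-e^{-sx}\ge(1-e^{-s})x$ on $[0,1]$, inequality \eqref{eq:super} gives
\[
\ex\big[e^{-s\Delta Y}\mid\text{past}\big]\le\exp\big(sf(a)-(1-e^{-s})(1+\gamma)f(a)\big)\le1 .
\]
Thus $e^{-sY}$ is a supermartingale, and $Y$ hits $0$ with probability at most $e^{-s\eta_0\kappa}$. If it does not, some literal of $T$ reaches at least $\delta n/\kappa$ literals.

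Apply this to $\floor{|A|/\kappa}$ disjoint sets $T$ and use Markov's inequality. With probability at least $1-2e^{-s\eta_0\kappa}$, there is a set $A'$ of at least $\floor{|A|/\kappa}/2$ literals, each reaching at least $\delta n/\kappa$ literals in $F'$.

\smallskip\noindent\emph{Forcing a contradiction.}
Let $S$ be any set of $\Omega(n)$ literals. At each step, with probability bounded away from $0$, all candidates have both literals in $S$. So w.h.p.\ a clause inside $S$ is selected within $\log n$ steps. Use this first with $S=A'$, obtaining a clause $a\vee b$. Use it next with the negations of the literals reached by $a$, and then with the negations of those reached by $b$. Now neither $a$ nor $b$ can be true in a solution, so there is no solution. Since $\kappa$ is arbitrary, the proposition follows.\qed

\section{Proof of Lemmas~\ref{lem:levels} and~\ref{lem:ties}}\label{sec:lem}

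\begin{proof}[Proof of Lemma~\ref{lem:levels}]
For $0\le j\le J$ let $q_j=2^{-2\ell(j+1)}\le1/16$. Condition on the first $m$ steps. Call a set $T$ of at most $q_j^2n$ literals a \emph{$j$-generator} if the set of literals it reaches in $F_m$ has size at least $2^{-j}n$ and contains no complementary pair.

Fix a $j$-generator $T$. At each later step, with probability at least $q_j-o(1)$, every candidate consists of negations of literals reached by $T$. After such a step no solution makes all of $T$ true. So the probability that some solution of $F_{m+n}$ makes some $j$-generator true is at most
\[
(2e/q_j^2)^{q_j^2n}\,e^{-(q_j-o(1))n}=o(1),
\]
because $q\log(2e/q^2)<1/2$ for $0<q\le1/16$. Assume from now on that this happens for no $j\le J$.

Let $\sigma$ solve $F_{m+n}$, and let $U_j$ be the set of $b\in U$ with $|\mathrm{In}(b)|\ge q_j^{-2}$. A uniformly random subset of $U$ of size $\floor{q_j^2n}$ reaches each $b\in U_j$ with probability at least $1-1/e-o(1)>1/2$. Hence some subset of this size reaches at least $|U_j|/2$ literals. All of them are true under $\sigma$, and the subset is not a $j$-generator. Therefore $|U_j|\le2^{1-j}n$.

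The set $U_j$ consists exactly of the literals of level at least $4\ell(j+1)$. The case $j=J$ gives the second claim, and
\[
\sum_v\lambda_\sigma(v)\le4\ell\Big(n+\sum_{j=0}^J|U_j|\Big)\le4\ell n\Big(1+\sum_{j\ge0}\min\{1,2^{1-j}\}\Big)=16\ell n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $G$ be the multigraph on the variables with one edge for each of the $\ell m$ candidates offered in the first $m$ steps. Its edges are independent and uniform, whatever the rule. W.h.p.\ it has the following two properties.
\begin{enumerate}
\item[(i)] No set of at most $2^{1-J}n$ vertices spans $n/4$ or more edges. For large $J$, the failure probability is at most $2^n(4e\ell\alpha\cdot4^{1-J})^{n/4}=o(1)$.
\item[(ii)] Only $o(n)$ edges lie in a connected subgraph that has fewer than $2^M$ vertices and is not a tree. Each such edge lies in a connected subgraph with $r<2^M$ vertices and exactly $r$ edges, and the expected number of these subgraphs is $O(1)$.
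\end{enumerate}
Assume these and the conclusion of Lemma~\ref{lem:levels}, and let $\sigma$ solve $F_{m+n}$. Each step that selects a tied clause gives one arc $a\to b$ with $a,b\in U$ of the same level. By (i), at most $n/4$ of these arcs have level $M$.

Suppose that two different steps give tied arcs $a\to b$ and $a'\to b$ of level $i<M$. Then
\[
|\mathrm{In}(a)|+|\mathrm{In}(a')|\ge2^{i+1}>|\mathrm{In}(b)|.
\]
Both sets on the left lie in $\mathrm{In}(b)$, so they intersect. The arcs inside $\mathrm{In}(b)$, counted with multiplicity, form a connected subgraph of $G$ on fewer than $2^M$ vertices. If it were a tree, deleting the two arcs would leave $a$ and $a'$ in different components. Both deleted arcs point out of these components, so $\mathrm{In}(a)$ and $\mathrm{In}(a')$ would be disjoint. Hence it is not a tree, and both arcs are among the $o(n)$ edges in (ii).

Apart from these edges, each $b\in U$ of level below $M$ receives at most one tied arc. The total is at most $n/4+n+o(n)\le1.3n$.
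\end{proof}

\section{Proofs of Main Results}\label{sec:main}

\subsection{Arbitrary symmetric rules}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $m=\floor{(\log_2\ell+8)n}$. Fix an assignment $\sigma$ and a labelling $\lambda$. Call a clause \emph{compatible} if both its literals are true, or if it is $\neg a\vee b$ with $a,b$ true and $\lambda(a)<\lambda(b)$. For every $C$, either $C$ and $\bar C$ are both tied, or neither is tied and exactly one is compatible.

Given the seed and the past, a symmetric rule selects $C$ and $\bar C$ with equal probability. Let $D_t$ count the steps up to time $t$ that select an untied clause. Then
\[
2^{D_t}\cdot\mathbf 1\{\text{every untied clause of $F_t$ is compatible}\}
\]
is a martingale with mean $1$. Call $(\sigma,\lambda)$ a \emph{witness} if $D_m\ge m-1.3n$ and every untied clause of $F_m$ is compatible. By Markov's inequality, this has probability at most $2^{-(m-1.3n)}$.

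The number of pairs $(\sigma,\lambda)$ with $\sum_v\lambda(v)\le16\ell n$ is
\[
2^n\binom{(16\ell+1)n}{n}\le\big(2e(16\ell+1)\big)^n\le(90\ell)^n .
\]
Since $\log_290+1.3<8$, w.h.p.\ none of these pairs is a witness.

Now suppose that $\sigma$ solves $F_{m+n}$. No clause of $F_m$ has two false literals, and levels do not decrease along arcs between true literals. So every untied clause of $F_m$ is compatible with $(\sigma,\lambda_\sigma)$. On the events of Lemmas~\ref{lem:levels} and~\ref{lem:ties}, this pair is a witness and is among the pairs just counted. Hence $F_{m+n}$ is unsatisfiable w.h.p.
\end{proof}

\subsection{The QUICKSORT rule}
Recall \eqref{eq:par}. We have $y_i\ge K2^{L-i}$ and $\sum_{j\le i}\varepsilon_j\le7\varepsilon_i$. Each numerical inequality below holds once the absolute constant $K$ is large enough. For large $n$, the rounds together last at least
\[
(L-210K^{-1/4})n-L\ge(L-1)n
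\]
steps. We first show that the imaginary keys may be treated as real.

\begin{lemma}\label{lem:plant}
The formula produced by QUICKSORT has the same law as the one produced as follows. Draw independent keys $z_v\sim\nu$ in advance. At each step, offer $\ell$ independent uniform pairs $\{C,\bar C\}$ and choose one by the priorities of Definition~\ref{def:qs}. From a $\PIV$ or $\TWIN$ pair, add the clause $\neg x_u\vee x_v$ with $z_u<z_v$. If the keys are equal, or the pair has another type, decide by a fair coin. Perform all updates of the sets $I_v$ with the true keys.
\end{lemma}

\begin{proof}
In the new process, every added clause is determined by the updated sets $I_v$, the offered pairs and the coins. By induction, given everything observed so far, the keys are independent with laws $\nu(\,\cdot\mid I_v)$.

For a waiting variable this law is symmetric about the midpoint of its block and has no atom there. So a $\PIV$ pair is oriented by a fair coin. The two keys of a $\TWIN$ pair are independent and identically distributed. So its orientation is a fair coin, independent of their minimum and maximum.

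In the original process, the selected clause is also a uniform member of its pair, given the past and the offered pairs. The updates in Algorithm~\ref{alg:qs} have exactly the conditional laws just described. Thus the two processes have the same transition probabilities.
\end{proof}

We work with this version and condition on the keys. By the law of large numbers, we may assume that
\begin{itemize}
\item each midpoint of a block of depth $i<L$ is the key of between $\frac12\varepsilon_i2^{-i}n$ and $2\varepsilon_i2^{-i}n$ variables;
\item each block of depth $j\le L$ contains the keys of at most $2^{1-j}n$ variables.
\end{itemize}
The offered pairs remain independent and uniform among $n(n-1)$ possibilities. We \emph{stop} the process as soon as some round $i$ has had more than $\varepsilon_in$ steps of type $\TWIN$.

\begin{lemma}\label{lem:supply}
For large $n$, at every step of round $i$ before stopping, a given candidate
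\begin{enumerate}
\item[(a)] has type $\PIV$ with probability at least $\varepsilon_i^22^{-i}/2$;
\item[(b)] has type $\TWIN$ with probability at least $2^{-i}/25$;
\item[(c)] for each $j<i$, is mixed with $I_u\cup I_v$ inside a block of depth $j+1$, with probability at least $2^{-j}/25$.
\end{enumerate}
Moreover, w.h.p.\ the process is never stopped.
\end{lemma}

\begin{proof}
Every exposed variable has been a pivot or has taken part in a $\TWIN$ step. So at most $4n\sum_{j\le i}\varepsilon_j\le28\varepsilon_in$ variables are exposed. At most $(1-30\varepsilon_i)n$ others have ceased to wait through $\PIV$ steps of this round. Hence at least $\varepsilon_in$ variables are waiting, and each has at least $\frac12\varepsilon_i2^{-i}n$ pivots in its block. This proves (a).

At least $n/2$ variables are hidden. If they are divided into at most $g$ groups, convexity shows that a candidate is mixed and lies within one group with probability at least $1/(8g)-o(1)$. Grouping by $I_v$ gives $g=3\cdot2^i$ and proves (b). Grouping by the block of depth $j+1$ gives $g=2^{j+1}$ and proves (c).

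By (a) and $\ell-1\ge\ell/2$, the probability that none of $\ell-1$ candidates has type $\PIV$ is at most
\begin{equation}\label{eq:nopivot}
e^{-\sqrt{y_i}/4}\le\varepsilon_i/2 .
\end{equation}
The number of $\TWIN$ steps in round $i$ is therefore dominated by $\mathrm{Bin}(n,\varepsilon_i/2)$. The last claim follows from the Chernoff bound.
\end{proof}

For $u\ne v$, let the \emph{depth} $j=j(u,v)$ be the depth of the deepest block containing both $z_u$ and $z_v$. Define $Q=Q'+Q''$, with zero diagonal, by
\begin{equation}\label{eq:Q}
\begin{aligned}
Q'(u,v)&=\frac\ell n\Big(\mathbf 1\{j<L,\ z_u<z_v\}+2e^{-\sqrt{y_j}/4}\,\mathbf 1\{z_u\le z_v\}\Big),\\
Q''(u,v)&=\frac\ell n\,y_je^{-y_j/50}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dom}
The stopped process satisfies \eqref{eq:dom} with $p(\neg x_u\vee x_v)=Q(u,v)$, and with $p(C)=\ell L2^{1-\ell}/n$ for clauses of type $\AS$.
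\end{lemma}

\begin{proof}
A given pair is offered in a given position with probability $1/(n(n-1))$. Summing over the $\ell$ positions and the at most $n-1$ steps of a round gives the factor $\ell/n$. It remains to identify the possible rounds and to bound the probability that the other $\ell-1$ candidates allow the selection. Consider $C=\neg x_u\vee x_v$, and let $j=j(u,v)$.

The clause can be added with type $\PIV$ only in round $j<L$, and only if $z_u<z_v$.

It can be added with type $\TWIN$ only in rounds $i\le j$, and only if $z_u\le z_v$. No other candidate may have type $\PIV$. By \eqref{eq:nopivot}, these rounds contribute at most $\sum_{i\le j}e^{-\sqrt{y_i}/4}\le2e^{-\sqrt{y_j}/4}$.

Suppose it is added with type $\WILD$ in round $i$. Then no other candidate has type $\TWIN$. Since $I_u\cup I_v$ lies in no block deeper than $j$, when $j<i$ no other candidate is as in Lemma~\ref{lem:supply}(c). By parts (b) and (c) of that lemma, the rounds contribute at most
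\[
\sum_{i<L}e^{-y_{\min(i,j)}/50}\le(L-j+1)e^{-y_j/50}\le y_je^{-y_j/50}.
\]

Finally, an $\AS$ clause is selected only if all other candidates have type $\AS$, which has probability $2^{1-\ell}$.
\end{proof}

For a nonnegative matrix $A$, write $\|A\|$ for its largest row sum. For square $A$, put $R(A)=\sum_{t\ge0}A^t$. The expansion $R(T+W)=\sum_{t\ge0}R(T)(WR(T))^t$ shows that
\begin{equation}\label{eq:pert}
\|W\|\,\|R(T)\|\le\tfrac12\quad\Longrightarrow\quad\|R(T+W)\|\le2\|R(T)\|.
\end{equation}
For a block $I$, let $Q_I$ be the restriction of $Q$ to the variables with keys in $I$. The next lemma says that the arcs which go against the order of the keys are too rare to make any block supercritical.

\begin{lemma}\label{lem:res}
If $I$ has depth $j$, then $\|R(Q_I)\|$ and $\|R(Q_I^\top)\|$ are at most $y_j^{-3}e^{y_j/200}$.
\end{lemma}

\begin{proof}
We treat $Q_I$. The argument for the transpose is the same, with the order of the keys reversed. Write $y=y_j$, and use downward induction on $j$. Let $W$ be the part of $Q''$ on the pairs in $I$ of depth exactly $j$. At most $2^{1-j}n$ variables have their keys in $I$, so
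\[
\|W\|\le2y^2e^{-y/50}\le e^{-y/100}.
\]
If $j=L$, then $\|Q_I\|\le4ye^{-\sqrt y/4}+e^{-y/100}\le1/2$. Hence $\|R(Q_I)\|\le2$, which suffices.

Let $j<L$. Split the variables into three groups, according to whether the key lies in the lower half $I_-$, at the midpoint, or in the upper half $I_+$. Pairs within the first group or within the third have depth greater than $j$, and all other pairs have depth $j$. By \eqref{eq:Q},
\[
T:=Q_I-W=\begin{pmatrix}Q_{I_-}&*&*\\0&T_0&*\\0&0&Q_{I_+}\end{pmatrix}.
\]
Here $\|T_0\|\le4ye^{-\sqrt y/4}\le1/2$, and each starred matrix has norm at most $4y$. So $\|R(T_0)\|\le2$, and by induction $\|R(Q_{I_\pm})\|\le X:=(y/2)^{-3}e^{y/400}$, where $X\ge2$.

A walk counted by $R(T)$ visits the groups in increasing order. Therefore
\[
\|R(T)\|\le X+8yX+4yX^2+32y^2X^2\le45y^2X^2=2880\,y^{-4}e^{y/200}\le\tfrac12y^{-3}e^{y/200}.
\]
In particular $\|W\|\,\|R(T)\|\le1/2$, and \eqref{eq:pert} completes the induction.
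\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\ell\ge2K$, and let $P$ be the mean matrix of the weights in Lemma~\ref{lem:dom}. Listing the positive literals first, we have $P=\operatorname{diag}(Q,Q^\top)+W$, where $W$ comes from the $\AS$ clauses and $\|W\|\le\ell L2^{1-\ell}$. Lemma~\ref{lem:res} for $I=(0,1)$, together with \eqref{eq:pert}, gives $\|R(P)\|\le\chi:=2e^{\ell/200}$.

The vector $h=R(P)\mathbf 1$ has entries in $[1,\chi]$ and satisfies $Ph=h-\mathbf 1\le(1-1/\chi)h$. All weights are $O(1/n)$, with a constant depending only on $\ell$. By Proposition~\ref{prop:sat}, the stopped process ends with a satisfiable formula w.h.p. By Lemmas~\ref{lem:plant} and~\ref{lem:supply}, so does QUICKSORT. Hence
\[
\asym(\ell)\ge L-1\ge\log_2\ell-c_0,\qquad c_0=\log_2K+2 .
\]
For $\ell<2K$ we have $\log_2\ell-c_0<0$, and there is nothing to prove.
\end{proof}

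\subsection{A rule with two choices}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a small $\varepsilon>0$ and put $\beta=1-\varepsilon+\varepsilon^2/2$. The rule uses only the first two candidates and ignores all signs.

In the first phase it builds a list $\mathcal M$ of clauses on disjoint variables. If a candidate avoids the variables of $\mathcal M$, the first such candidate is selected and appended to $\mathcal M$. Otherwise the first candidate is selected, and we call it a \emph{spill}. The phase ends when $|\mathcal M|=\floor{\varepsilon n}$. In the second phase the rule selects the first candidate for $\floor{\beta n}$ steps. The two phases last at least $(1+\varepsilon^2/2)n-2$ steps.

The fraction $\tau\le4\varepsilon$ of clauses that meet the current list depends only on its length. A step of the first phase is a spill with probability $\tau^2$, and the spill is then uniform among these $\tau N$ clauses. Otherwise a uniform clause avoiding the list is appended. We may therefore generate the final list in advance. Given the list and the past, a particular clause is spilled at a particular step with probability at most $4\varepsilon/N$. W.h.p.\ the first phase ends within $2\varepsilon n$ steps, so we may ignore later spills.

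Condition on the set $H$ of the $2\floor{\varepsilon n}$ literals in the final list. The list is then a uniform perfect matching of $H$. It contains $r\le\log^2n+2$ given clauses with probability at most $(|H|-2r)^{-r}\le2|H|^{-r}$. Thus condition (a) of Proposition~\ref{prop:sat} holds with
\[
p(C)=\frac{\beta+8\varepsilon^2\,\mathbf 1\{C\text{ uses a variable of }H\}}{2(n-1)}+\frac{\mathbf 1\{C\subseteq H\}}{|H|}.
\]
Let $h$ equal $1+10\varepsilon^2$ on $H$, equal $2+20\varepsilon^2$ on the negations of $H$, and equal $1$ elsewhere. Its average is $1+\varepsilon+O(\varepsilon^3)+o(1)$. Up to errors $O(\varepsilon^3)+o(1)$, the values of $Ph$ on these three sets are
\[
1+\tfrac{15}2\varepsilon^2,\qquad2+\tfrac{35}2\varepsilon^2,\qquad1-\tfrac12\varepsilon^2 .
\]
For small $\varepsilon$ this gives condition (b), and the formula is satisfiable w.h.p.
\end{proof}

\subsection{Non-adaptive rules}

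\begin{proof}[Proof of Theorem~\ref{thm:na}]
A symmetric non-adaptive rule has $\mu(C)=\mu(\bar C)$, so $B(\mu)=1$. Proposition~\ref{prop:unsat} gives $\anasym(\ell)\le1$. Always selecting the first candidate attains this value \cite{CR,Goe}.

\smallskip\noindent\emph{The upper bound without symmetry.}
If all candidates lie in a set $A$ of clauses, then so does the selected one. Hence $\mu(A)\ge(|A|/N)^\ell$. This says that $\mu$ is majorized by the vector
\[
w_j=(j/N)^\ell-((j-1)/N)^\ell,\qquad1\le j\le N.
\]
A vector majorized by $w$ is a convex combination of permutations of $w$ \cite[Chapter~2]{MOA}. The function $B$ is concave. The rearrangement inequality, followed by Cauchy--Schwarz on each interval $[(j-1)/N,j/N]$, now gives
\[
B(\mu)\ge\sum_{j=1}^N\sqrt{w_jw_{N+1-j}}\ge\ell\int_0^1\big(x(1-x)\big)^{(\ell-1)/2}\,dx=\frac{\Gamma(\frac{\ell+1}2)^2}{\Gamma(\ell)} .
\]
Proposition~\ref{prop:unsat} yields the stated bound on $\ana(\ell)$. By Stirling's formula, that bound is asymptotic to $2^\ell/\sqrt{2\pi\ell}$.

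\smallskip\noindent\emph{A matching rule.}
Fix $\delta\in(0,1)$. Let $g$ be the convolution of the uniform densities on $[-1,1]$ and $[-\delta,\delta]$. It is even, Lipschitz and log-concave, with $\max g=1/2$ and $c:=\int g^2\ge(1-\delta)/2$. Let $\Phi$ be the distribution function of $g*g$. It is twice continuously differentiable and log-concave \cite{Pre}, with $\Phi(0)=1/2$, $\Phi'(0)=c$ and $\Phi''(0)=0$. Therefore $\psi(x)=\log(2\Phi(x))-2cx$ is concave, and $\psi(x)=-2c^2x^2+o(x^2)$ near $0$. Laplace's method gives
\begin{equation}\label{eq:laplace}
\int_{\mathbb R}e^{(\ell-1)\psi(x)}\,dx\sim\frac1c\sqrt{\frac\pi{2\ell}}\qquad(\ell\to\infty).
\end{equation}

Let the score $S(x_i)$ be the quantile of $g$ at $(n+i-\frac12)/(2n)$, and put $S(\neg x_i)=-S(x_i)$. The rule selects a candidate $a\vee b$ that maximizes $S(a)+S(b)$. The empirical law of the scores converges to $g$. So, uniformly over clauses,
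\[
\mu(a\vee b)\le\frac\ell N\Big(\Phi\big(S(a)+S(b)\big)^{\ell-1}+o(1)\Big).
\]
Take $p=\alpha n\mu$, and let $h(a)=e^{-2c(\ell-1)S(a)}$, rescaled to have minimum $1$. The scores are bounded, so $h$ is bounded independently of $n$. As $n\to\infty$, uniformly in $a$,
\[
\frac{(Ph)(a)}{h(a)}\le\alpha\ell2^{1-\ell}\int e^{(\ell-1)\psi(x-S(a))}g(x)\,dx+o(1)\le\alpha\ell2^{-\ell}\int e^{(\ell-1)\psi(x)}\,dx+o(1).
\]
By Proposition~\ref{prop:sat} and \eqref{eq:laplace}, we have $\ana(\ell)\ge(2c-o(1))2^\ell/\sqrt{2\pi\ell}$ as $\ell\to\infty$. Since $2c\ge1-\delta$ and $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussions and Open Problems}\label{sec:open}
Both halves of Theorem~\ref{thm:main} count bits. Under a symmetric rule, each clause carries one fair bit, its direction. If the formula is to survive $n$ more steps, an assignment and a labelling with average label $O(\ell)$ must determine all but $O(n)$ of these bits. Together they hold only $n\log_2\ell+O(n)$ bits. QUICKSORT spends this budget at almost exactly one bit per clause. We close with four questions.

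\subsection*{(i)} Does $\asym(\ell)-\log_2\ell$ converge as $\ell\to\infty$? We have not optimized either additive constant.

\subsection*{(ii)} What is $\asym(2)$? In particular, can a symmetric adaptive rule beat $4/\pi$, and hence every non-adaptive rule with two choices?

\subsection*{(iii)} The upper bound in Theorem~\ref{thm:na} uses the independence of the selected clauses. Is $2^\ell/\sqrt\ell$ also the exact order of the optimal $2$-SAT threshold among all online rules?

\subsection*{(iv)} A rule that never sees the signs of the current candidates cannot pass $\log2/\log(4/3)\approx2.41$, by the first moment method. What is the limit, as $\ell\to\infty$, of the best density such rules attain?

\end{document}
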